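\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\vt}{\vartheta}
\newcommand{\E}{\mathrm E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{No need for independence: the nonparametric maximum likelihood decision has minimax excess risk under correlated errors}
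\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the decision based on the nonparametric maximum likelihood estimator (NPMLE) for $n$ bounded normal means. Ritov (2023) expressed its optimality through a game against Nature, with a bound of order $(\log n/n)^{1/2}$ on its excess risk over the value of the game. We let Nature correlate the errors as well, and we find the excess together with its constant. If the norm of the correlation matrix is at most an integer $\kappa$, the smallest worst-case excess of any procedure is $(\kappa/n)\{m^2/2+O(m^{3/2})\}$, for an explicit $m\sim\log(n/\kappa)/\log\log(n/\kappa)$. The NPMLE decision attains it, although it ignores the correlations. A corresponding result holds locally around every prior.

The upper bound depends on the correlation matrix through the norms of its entrywise powers. As a consequence, when the correlations are bounded away from $\pm1$ their cost is additive: the minimax excess is of order $\{(\log n/\log\log n)^2+\kappa\}/n$, and the same decision attains this order.

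\medskip\noindent
\emph{Key words and phrases:} Empirical Bayes, compound decision, minimax, correlated errors, nonparametric maximum likelihood.
\end{abstract}

\section{Introduction}

Let $\vt_{[n]}=(\vt_1,\dots,\vt_n)\in[-c,c]^n$ be unobserved, and let $Y_{[n]}\mid\vt_{[n]}\sim N(\vt_{[n]},\Sigma)$, where $\Sigma$ is a correlation matrix, possibly singular. Thus $Y_i\sim N(\vt_i,1)$, but the errors may be dependent. We wish to estimate $\vt_{[n]}$ with the loss
\begin{equation}\label{loss}
 \cL(\vt_{[n]},\hat\vt_{[n]})=\frac1n\sum_{i=1}^n(\hat\vt_i-\vt_i)^2 .
\end{equation}
The $\vt_i$ are an i.i.d.\ sample in the empirical Bayes (EB) problem and are fixed in the compound decision (CD) problem \citep{Robbins51,Robbins56}. We denote their empirical distribution by $\Gn$.

Let $\cP$ be the set of distributions on $[-c,c]$ and $\varphi$ the standard normal density. For $G\in\cP$ put $f_G(y)=\int\varphi(y-\vt)\,dG(\vt)$. The Bayes rule for a single observation is $\delta_G(y)=y+f_G'(y)/f_G(y)$, and we write $R^*(G)$ for its Bayes risk. The NPMLE \citep{KW56} and the NPMLE decision are
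\[
 \hat G\in\arg\max_{G\in\cP}\sum_{i=1}^n\log f_G(Y_i),\qquad
 \hat\Delta=\bigl(\delta_{\hat G}(Y_1),\dots,\delta_{\hat G}(Y_n)\bigr).
\]
Any measurable maximizer will do. The matrix $\Sigma$ is not used.

For $\Sigma=I$, \citet{Ritov23} proposed to judge $\hat\Delta$ by a game, without reference to an oracle. Nature may draw $\vt_{[n]}$ in any way for which $\E\Gn=G$. The value of this game is $R^*(G)$, and his main theorem states that the risk of $\hat\Delta$ exceeds it by a term of order $(\log n/n)^{1/2}$ at most. Many procedures approach the value, so this does not yet single out $\hat\Delta$. We ask whether its \emph{excess} over the value is the smallest possible, and whether that remains true if Nature also chooses $\Sigma$.

For independent errors, \citet{JZ09} and \citet{SG20} showed that the mean squared distance between $\hat\Delta$ and the best separable rule is $1/n$ up to powers of $\log n$. In the EB problem, with the rule evaluated on a new observation, the minimax regret is of order $(\log n/\log\log n)^2/n$. The lower bound is due to \citet{PW21} and the upper bound to \citet{CW26}, whose bound for the NPMLE itself is larger by a factor $\log\log n$. \citet{ZV26} obtained parametric rates at a fixed prior with finite support. For correlated errors and i.i.d.\ means, \citet[Proposition 2.5]{HZ26} bounded the regret on a new observation by $(\log n)^C\|\Sigma\|_\op/n$, with high probability; \citet{CDI26} give another proof. Han and Zhang also describe a contemporaneous manuscript, which we have not seen, that treats a compound version by second moment estimates.

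To state our results, define for $N\ge1$
\begin{equation}\label{defm}
 m(N)=\min\{k\ge1:\ k!\,(2/c)^{2k}\ge N\},
\end{equation}
so that $m(N)\sim\log N/\log\log N$. We prove the following.
\begin{enumerate}
\item[(i)] For every $n$, $\vt_{[n]}$ and $\Sigma$, the excess risk of $\hat\Delta$ obeys a bound with main term $n^{-1}\sum_{j\le d}j\|\Sigma^{\circ j}\|_\op$. Here $\Sigma^{\circ j}$ is the $j$th entrywise power of $\Sigma$, and $d$ is an explicit effective dimension of the prior (Theorems \ref{th:CD} and \ref{th:game}).
\item[(ii)] If $\|\Sigma\|_\op\le\kappa$ for an integer $\kappa\le n$, the local minimax excess around every prior is $(\kappa/n)\{d^2/2+O(d^{3/2})\}$. The global one is the same expression with $m(n/\kappa)$ in place of $d$. The decision $\hat\Delta$ attains both (Theorems \ref{th:local} and \ref{th:global}). Already for $\kappa=1$ this removes the factor $\log\log n$, gives the constant, and covers the CD problem.
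\item[(iii)] The effective sample size is not always $n/\|\Sigma\|_\op$. For a fixed real bound $\kappa$ it is $n/\lfloor\kappa\rfloor$. If the correlations are bounded away from $\pm1$, the minimax excess is of order $(m(n)^2+\kappa)/n$, and dependence has no first order cost as long as $\kappa=o(m(n)^2)$ (Theorem \ref{th:global}).
\end{enumerate}

The reason for these results is geometric. Near any prior, the mixture model almost contains a ball, much wider than the noise, of dimension $d-O(\sqrt d)$. It is also almost contained in a space of dimension $d+O(\sqrt d)$. The NPMLE therefore behaves like an orthogonal series estimator with about $d$ terms. Its $j$th term feels the correlations only through their $j$th powers, roughly, and most of the excess risk under independence comes from large $j$.

Throughout, $C$ denotes a constant that depends only on $c$ and may change between occurrences.

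\section{The normal mixture model near a given prior}\label{sec:model}

For a finite measure $G$ on $[-c,c]$ let
\[
 \gamma_s(G)=\min\Bigl\{\int p^2\,dG:\ p\text{ a monic polynomial of degree }s\Bigr\}.
\]
A minimizer can be taken with all its roots in $[-c,c]$, since moving a root to the nearest point of the interval does not increase $|p|$ there. Multiplying it by $\vt$ shows that $\gamma_{s+1}\le c^2\gamma_s$. The \emph{effective dimension} of $G\in\cP$ at sample size $N\ge1$ is
\begin{equation}\label{defd}
 d_N(G)=\min\{2s:\ s\ge1,\ N\gamma_s(G)^2\le(2s)!\}.
\end{equation}
For example, $d_N(G)\le2k$ if $G$ has $k$ support points.

\begin{lemma}\label{lem:dim}
(a) $|\max_{G\in\cP}d_N(G)-m(N)|\le C$.

(b) If $s\ge1$ and $\sqrt N\gamma_s(G)\le A\sqrt{(2s)!}$, then $d_N(G)\le2s+C+2\log_+A$.
\end{lemma}

\begin{proof}
The monic Chebyshev polynomial gives $\gamma_s(G)\le4(c/2)^{2s}$ for all $G$, while $\gamma_s=2(c/2)^{2s}$ for the arcsine law. Increasing $k$ by $j$ multiplies $k!(2/c)^{2k}$ by at least $(4/c^2)^jj!$, which exceeds 16 for $j\ge C$. This proves (a). For (b), $N\gamma_{s+j}^2\le c^{4j}A^2(2s)!$, and $c^{4j}A^2\le(2j)!$ once $j\ge\max(C,\log A)$.
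\end{proof}

In particular, for any fixed $C$ and $\epsilon>0$ and all large $N$,
\begin{equation}\label{subpoly}
 C^{d_N(G)}\le N^\epsilon\quad\text{for all }G\in\cP.
\end{equation}

Now fix $G$ and $N$, and write $f=f_G$, $\delta=\delta_G$, $d=d_N(G)$. The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L_2(f)$. Let $H_k$ be the Hermite polynomials, orthonormal in $L_2(\varphi)$, and set
\[
 g_k=H_k\varphi/f,\qquad V_k=\operatorname{span}(g_0,\dots,g_{k-1}),\qquad M(y)=e^{y^2/400}.
\]
Let $e_0,e_1,\dots$ be the Gram--Schmidt orthonormalization of $g_0,g_1,\dots$, and let $\Pi_k$ be the orthogonal projection on $V_k$. For a signed measure $\nu$ on $[-c,c]$, the generating function of the $H_k$ gives
\begin{equation}\label{hermite}
 \frac{f_\nu}f=\sum_{k\ge0}\nu_kg_k,\qquad
 \nu_k=\frac1{\sqrt{k!}}\int\vt^k\,d\nu=\ip{f_\nu/f}{H_k}.
\end{equation}
Working in $V_k$ amounts to using polynomials with the weight $\varphi^2/f$. This choice, and the calculation in part (c) below, come from \citet[Lemma 9]{CW26}.

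\begin{proposition}\label{prop:basis}
(a) If $v=\sum_{i\le k}c_ig_i$, the ratio of $\|v\|$ to $(\sum c_i^2)^{1/2}$ lies between $e^{-C\sqrt{k+1}}$ and $e^{C\sqrt{k+1}}$. Also $\|H_k\|+\|g_k'\|\le e^{C\sqrt{k+1}}$.

(b) $|g_k^{(i)}|\le C\,25^kM$ for $0\le i\le3$.

(c) $e_k'=\sqrt k\,e_{k-1}+\tilde e_k$ with $\|\tilde e_k\|\le2c$. Hence $\|v'\|\le(1+2c)\sqrt k\,\|v\|$ for $v\in V_k$.
\end{proposition}

\begin{proof}
We use the elementary relations
\begin{equation}\label{ratio}
 e^{-c|y|-c^2/2}\le f/\varphi\le e^{c|y|},\qquad (p\varphi/f)'=(p'-\delta p)\varphi/f .
\end{equation}
Let $p$ be a polynomial of degree at most $k$, and let $\|p\|_\varphi$ be its norm in $L_2(\varphi)$. Since $H_i'=\sqrt iH_{i-1}$, we have $\|p'\|_\varphi\le\sqrt k\|p\|_\varphi$. By Taylor's formula,
\[
 \int p^2e^{\pm cy}\varphi=e^{c^2/2}\|p(\cdot\pm c)\|_\varphi^2\le e^{c^2/2+2c\sqrt k}\|p\|_\varphi^2 .
\]
Thus $\|p\|$ and $\|p\varphi/f\|$ are at most $e^{C\sqrt{k+1}}\|p\|_\varphi$. Conversely, $\|p\|_\varphi^2\le\|p\|\,\|p\varphi/f\|$. Together with $g_k'=\sqrt k\,g_{k-1}-\delta g_k$, this proves (a).

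Mehler's formula $\sum_kt^kH_k(y)^2=(1-t^2)^{-1/2}e^{ty^2/(1+t)}$ at $t=1/400$ gives $|H_k(y)|\le2\cdot20^ke^{y^2/800}$, so $|g_k|\le C\,20^kM$. The functions $\delta,\delta',\delta''$ are posterior cumulants of a bounded variable and are bounded by $C$. Differentiating three times proves (b).

For (c), write $e_k=p_k\varphi/f$. The polynomials $p_k$ are orthonormal for the weight $w=\varphi^2/f$, and $w'=-(y+\delta)w$. For $i<k$, integration by parts gives $\int p_k'p_iw=\int(y+\delta)p_kp_iw$. Put $\alpha_k=\int yp_kp_{k-1}w>0$ for $k\ge1$, and $\alpha_0=0$. By \eqref{ratio},
\[
 e_k'=\alpha_ke_{k-1}-(I-\Pi_k)(\delta e_k).
\]
For $k\ge1$, comparison of leading coefficients gives $\int p_k'p_{k-1}w=k/\alpha_k$, so $|k/\alpha_k-\alpha_k|\le c$. As $\sqrt k$ lies between $\alpha_k$ and $k/\alpha_k$, we obtain $|\alpha_k-\sqrt k|\le c$. The last assertion follows by the Cauchy--Schwarz inequality.
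\end{proof}

We measure remainders by the convex symmetric set
\[
 \cU=\Bigl\{\sum_{k\ge0}c_kg_k:\ |c_k|\le100^{-(k-d)_+}\Bigr\}.
\]
By Proposition \ref{prop:basis}, these series can be differentiated termwise three times, and
\begin{equation}\label{Ubounds}
 \|u\|+\|u'\|\le e^{C\sqrt d},\qquad |u^{(i)}|\le C^dM\quad(0\le i\le3),\qquad u\in\cU .
\end{equation}
Every unit vector of $V_d$ belongs to $e^{C\sqrt d}\cU$. We shall also use the numbers
\begin{equation}\label{B}
 B_{ki}=\binom ki(2c)^{k-i}\sqrt{\frac{i!}{k!}}\ \le\ e^{C\sqrt{i+1}}\,300^{-(k-i)},\qquad k\ge i\ge0 .
\end{equation}
To verify the inequality, put $j=k-i$. Then $300^jB_{ki}\le(600c\sqrt{2\max(i,j)})^j/j!$, which is at most $e^{C\sqrt i}$ if $j\le i$ and at most $C$ otherwise.

Here is the geometric fact announced in the introduction. It is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:geom}
Let $L>0$, and let $K$ be large enough, depending only on $c$ and $L$. Put
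\[
 \cN=e^{-L\sqrt d}\,\cU,\qquad a=\max\{0,\lfloor d-K\sqrt d\rfloor\},\qquad b=\lceil d+K\sqrt d\rceil .
\]

(a) Let $G'\in\cP$, $h=f_{G'}/f-1$ and $x=\|h\|+N^{-1/2}$. Then
\[
 h\in xe^{C\sqrt d}\,\cU,\qquad h\in V_b+x\cN,\qquad \gamma_{d/2}(G')\le xe^{C\sqrt d}\sqrt{d!}.
\]

(b) Let $v\in V_a$, $\|v\|=1$ and $0\le\rho\le d^4N^{-1/2}$. There are $u\in\cN$ and a nonnegative measure $G'$ on $[-c,c]$, of mass $1+\rho\int vf$, such that $f_{G'}/f=1+\rho(v+u)$.
\end{proposition}

The constants $L$ and $K$ will be fixed in the next section, in that order, as functions of $c$. We then have
\begin{equation}\label{window}
 b-a\le C\sqrt d,\qquad d\le C(a+1).
\end{equation}

\section{The maximum likelihood estimator and the compound decision problem with correlated errors}\label{sec:CD}

Let $n\ge\kappa_1\ge\kappa_2\ge\cdots$ be any numbers such that $\|\Sigma^{\circ j}\|_\op\le\kappa_j$ for all $j$. The norms themselves qualify, by Schur's inequality $\|\Sigma\circ A\|_\op\le\|A\|_\op$ for a correlation matrix $\Sigma$. Given $G\in\cP$, put
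\begin{equation}\label{defS}
 N=n/\kappa_1,\qquad d=d_N(G),\qquad S_0=\sum_{j=1}^d\kappa_j,\qquad S_1=\sum_{j=1}^dj\kappa_j .
\end{equation}

\begin{theorem}\label{th:CD}
For every $n$, every $\vt_{[n]}\in[-c,c]^n$ and every correlation matrix $\Sigma$, with $G=\Gn$ in \eqref{defS},
\[
 \E\cL(\vt_{[n]},\hat\Delta)\le R^*(\Gn)+\frac{S_1+C\sqrt{S_0S_1}}n .
\]
\end{theorem}

In the rest of this section $\vt_{[n]}$ is fixed and $G=\Gn$. Let $\Pn v=n^{-1}\sum_iv(Y_i)$, and define
\[
 \xi(v)=\Pn v-\int vf,\qquad \eta(v)=\frac1n\sum_{i=1}^nv(Y_i)\bigl(\delta(Y_i)-\vt_i\bigr).
\]
Both have mean zero for nonrandom $v$, since $G=\Gn$. We first bound their fluctuations.

Let $\mathcal H$ be the $L_2$ space of the pair $(\vt,Y)$, where $\vt\sim G$ and $Y\mid\vt\sim N(\vt,1)$. It contains $L_2(f)$, and we keep the notation $\|\cdot\|$. Expand $\psi\in\mathcal H$ as $\sum_j\psi_j(\vt)H_j(y-\vt)$. The errors $Z_i=Y_i-\vt_i$ satisfy $\E H_j(Z_i)H_l(Z_{i'})=\Sigma_{ii'}^j1\{j=l\}$, by Mehler's formula; \citet{Efron10} uses it in a similar way for correlated $z$-values. Therefore
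\begin{equation}\label{var}
 \operatorname{var}\Bigl(\frac1n\sum_i\psi(\vt_i,Y_i)\Bigr)
 =\frac1{n^2}\sum_{j\ge1}\sum_{i,i'}\Sigma_{ii'}^j\psi_j(\vt_i)\psi_j(\vt_{i'})
 \le\frac1n\sum_{j\ge1}\kappa_j\int\psi_j^2\,dG\le\frac{\|\psi\|^2}N .
\end{equation}

For higher moments write $\|X\|_p=(\E|X|^p)^{1/p}$. If $Z$ is a standard normal vector and $F$ is locally Lipschitz, then $\|F(Z)-\E F(Z)\|_p\le C_p\|\,|\nabla F(Z)|\,\|_p$, with $C_p$ depending only on $p$ \citep{Pisier86}. Hence
\begin{equation}\label{pisier}
 \|\xi(v)\|_p\le C_pN^{-1/2}\bigl\|(\Pn v'^2)^{1/2}\bigr\|_p .
\end{equation}
Taking $p=4$ and applying \eqref{var} to $v'^2$, we get
\begin{equation}\label{fourth}
 \|\xi(v)\|_4\le CN^{-1/2}\bigl(\|v'\|+N^{-1/4}\|v'^2\|^{1/2}\bigr).
\end{equation}
In particular $\|\xi(g_k)\|_4\le CN^{-1/2}(e^{C\sqrt{k+1}}+N^{-1/4}25^k)$. Also $\|\eta(g_k')\|_2\le2cN^{-1/2}\|g_k'\|$ by \eqref{var}. Sum these bounds with the weights $100^{-(k-d)_+}$, and note that $25^d\le CN^{1/4}$ by Lemma \ref{lem:dim}. Both sums are at most $e^{C\sqrt d}N^{-1/2}$. We can therefore fix $L=L(c)$ so that, with $W=d^2\sup_{u\in\cN}|\xi(u)|$ and $\tilde W=\sup_{u\in\cN}|\eta(u')|$,
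\begin{equation}\label{negl}
 \sup_{u\in\cN}(\|u\|+\|u'\|)\le d^{-2},\qquad \|W\|_4\le N^{-1/2},\qquad\|\tilde W\|_2\le N^{-1/2}.
\end{equation}

Next we show that $e_k$ has almost no component of low Hermite order in the error. This is what lets us replace $\kappa_1$ by later terms of the sequence. Put $g_{j,\vt}=H_j(\cdot-\vt)\varphi(\cdot-\vt)/f$, so that $\psi_j(\vt)=\ip{\psi(\vt,\cdot)}{g_{j,\vt}}$. Differentiate \eqref{hermite}, for a point mass, $j$ times in $\vt$. This gives
\[
 g_{j,\vt}=\sum_{l\ge j}\binom lj\vt^{l-j}\sqrt{j!/l!}\;g_l ,
\]
with coefficients bounded by $B_{lj}$. By \eqref{B} and Proposition \ref{prop:basis}(a), for $k\ge J\ge1$,
\[
 \epsilon_{Jk}:=\Bigl(\sum_{j\le J}\int\|(I-\Pi_k)g_{j,\vt}\|^2dG(\vt)\Bigr)^{1/2}\le e^{C\sqrt J-(k-J)} .
\]
Write $J^+=\lceil J+K\sqrt J\rceil$, so that $d^+=b$. We fix $K=K(c)$ so large that Proposition \ref{prop:geom} holds and
\begin{equation}\label{local}
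 \sum_{k\ge J^+}(k+1)\epsilon_{Jk}\le1\qquad\text{for all }J\ge1 .
\end{equation}
Finally, put $\lambda_J=\kappa_J-\kappa_{J+1}$ for $1\le J<d$, and $\lambda_d=\kappa_d$. Summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{abel}
 \sum_{J=1}^d\lambda_JJ=S_0,\qquad\frac12\sum_{J=1}^d\lambda_JJ^2\le S_1,\qquad\sum_{J=1}^d\lambda_JJ^{3/2}\le\sqrt{2S_0S_1}.
\end{equation}

\begin{lemma}\label{lem:second}
(a) Let $z_k$ be nonrandom vectors in a Hilbert space, with $\|z_k\|\le A(k+1)$ for $k<b$ and $z_k=0$ for $k\ge b$. Then
\[
 n\,\E\Bigl\|\sum_k\xi(e_k)z_k\Bigr\|^2\le\sum_{J=1}^d\lambda_J\Bigl\{\Bigl(\sum_{k<J^+}\|z_k\|^2\Bigr)^{1/2}+A\Bigr\}^2 .
\]

(b) $n\,\E\sum_{k<b}\{\eta(e_k)^2+\eta(\delta e_k)^2\}\le CS_0$.
\end{lemma}

\begin{proof}
For $J<d$ let $Q_J$ be the projection in $\mathcal H$ that keeps the terms $j\le J$, and let $Q_d$ be the identity. The variance in \eqref{var} is at most $n^{-1}\sum_J\lambda_J\|Q_J\psi\|^2$. Applying this to each coordinate, we bound the left side of (a) by $\sum_J\lambda_J\|\sum_kQ_Je_k\otimes z_k\|^2$. The part of the inner sum with $k<J^+$ has norm at most $(\sum_{k<J^+}\|z_k\|^2)^{1/2}$, because the $e_k$ are orthonormal. The rest vanishes if $J=d$. If $J<d$, its norm is at most $A$, by $\|Q_Je_k\|\le\epsilon_{Jk}$ and \eqref{local}.

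For (b), let $\chi(\vt,y)$ be $\delta(y)-\vt$ or $\delta(y)(\delta(y)-\vt)$. Both are bounded. For $J<d$, Bessel's inequality gives
\[
 \sum_{k<b}\|Q_J(\chi e_k)\|^2\le C\sum_{j\le J}\int\|g_{j,\vt}\|^2dG
 =C\Bigl(\sum_{k<J^+}\|Q_Je_k\|^2+\epsilon_{JJ^+}^2\Bigr)\le CJ .
\]
For $J=d$ the left side is at most $Cb\le Cd$. Now use \eqref{abel}.
\end{proof}

A rough bound suffices for the nonlinear terms.

\begin{lemma}\label{lem:rough}
There is an event $\Omega$, of probability at least $1-C/N$, on which $|\xi(\psi)|\le N^{-2/5}$ for all twice continuously differentiable $\psi$ with $|\psi'(y)|,|\psi''(y)|\le e^{y^2/50}$. On $\Omega$ we also have $\Pn M^4\le C$.
\end{lemma}

\begin{proof}
Let $k_t(y)=(y-t)_+$ for $t\ge0$ and $k_t(y)=(t-y)_+$ for $t<0$. Then $\psi(y)=\psi(0)+\psi'(0)y+\int\psi''(t)k_t(y)\,dt$, so
\[
 |\xi(\psi)|\le U:=|\xi(y)|+\int e^{t^2/50}|\xi(k_t)|\,dt .
\]
By \eqref{pisier} and Jensen's inequality, $\|\xi(y)\|_{10}\le CN^{-1/2}$ and $\|\xi(k_t)\|_{10}\le CN^{-1/2}e^{-(|t|-c)_+^2/20}$. Thus $\|U\|_{10}\le CN^{-1/2}$. Take $\Omega=\{U\le N^{-2/5}\}$ and apply Markov's inequality. For the last claim take $\psi=M^4/C$.
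\end{proof}

\begin{proof}[Proof of Theorem \ref{th:CD}]
The loss is at most $4c^2$, and $1/N\le S_0/n$. We may therefore assume that $N$ exceeds any given constant, and we may restrict attention to $\Omega$. Put $h=f_{\hat G}/f-1$ and $x=\|h\|+N^{-1/2}$. By Proposition \ref{prop:geom}(a), \eqref{Ubounds} and \eqref{ratio},
\begin{equation}\label{envelope}
 |h^{(i)}|\le C^dxM\quad(0\le i\le3),\qquad(1+h)^{-1}+(1+h)^{-2}\le CM .
\end{equation}
The same bounds hold with any member of $\cP$ in place of $\hat G$.

\emph{Step 1: reduction to $h'$.} By concavity, $\Pn\log(1+th)\ge0$ for $0\le t\le1$. Since $\log(1+z)\le z-z^2/2+z^3/3$ and $\int hf=0$,
\[
 \tfrac12\|th\|^2\le\xi(th)-\tfrac12\xi(t^2h^2)+\tfrac13\Pn|th|^3 .
\]
Suppose $\|h\|>N^{-3/8}$, and choose $t$ with $\|th\|=N^{-3/8}$. Apply \eqref{envelope} to $(1-t)G+t\hat G$, together with Lemma \ref{lem:rough}. The right side is then at most $C^dN^{-31/40}$, and the left side is $N^{-3/4}/2$. This contradicts \eqref{subpoly}. Hence $x\le2N^{-3/8}$.

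Let $D=\delta_{\hat G}-\delta=h'/(1+h)$. The loss of $\hat\Delta$ minus the loss of $(\delta(Y_i))_{i\le n}$ is $\Pn D^2+2\eta(D)$, and the latter rule has risk $R^*(\Gn)$. We have $D^2-h'^2=-h'^2h\{(1+h)^{-1}+(1+h)^{-2}\}$. By \eqref{envelope} and Lemma \ref{lem:rough},
\[
 \bigl|\Pn D^2-\|h'\|^2\bigr|+\bigl|\Pn h^2-\|h\|^2\bigr|\le C^d(x^2N^{-2/5}+x^3)\le1/N .
\]
Also $D=h'-hD$ and $|\eta(hD)|\le2c(\Pn h^2\,\Pn D^2)^{1/2}$. Therefore
\begin{equation}\label{reduction}
 \Pn D^2+2\eta(D)\le\|h'\|^2+2\eta(h')+Cx(\|h'\|+x).
\end{equation}

\emph{Step 2: the likelihood equations.} We linearize the first order conditions into an empirical term and an estimation error term; \citet{HSW26} use such a decomposition to count the atoms of $\hat G$. Define the linear functional
\[
 \Psi(v)=\Pn\frac v{1+h}-\int vf=\xi(v)-\ip vh-\xi(vh)+\Pn\frac{vh^2}{1+h}.
\]
For $A>0$ and $v\in Ae^{C\sqrt d}\cU$,
\begin{equation}\label{linear}
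 |\Psi(v)-\xi(v)+\ip vh|\le AC^d(xN^{-2/5}+x^2)\le Ax/d^2 .
\end{equation}
Differentiating the likelihood toward a point mass gives $\Pn\{\varphi(\cdot-\vt)/f_{\hat G}\}\le1$ for $|\vt|\le c$ \citep{Lindsay83}. Thus $\Psi(f_{G'}/f)\le0$ for every finite nonnegative measure $G'$ on $[-c,c]$. As $\Psi(1+h)=0$, this reads
\begin{equation}\label{KKT}
 \Psi(f_{G'}/f-1)\le\Psi(h).
\end{equation}

Let $\zeta=\sum_{k<b}\xi(e_k)e_k$, so that $\xi(v)=\ip\zeta v$ on $V_b$, and let $X=\|\zeta\|+W+N^{-1/2}$. By Proposition \ref{prop:geom}(a), $h=h^\circ+xu_0$ with $h^\circ\in V_b$ and $u_0\in\cN$. By \eqref{negl}, $\|h^\circ\|\le2x$ and $\xi(h)\le2xX$. Taking $G'=G$ in \eqref{KKT} and using \eqref{linear}, we get
\[
 0\le\Psi(h)\le\xi(h)-\|h\|^2+x^2/d^2 .
\]
Since $d\ge2$, it follows that $x^2\le2\|h\|^2+2/N\le6xX+x^2/2$, that is, $x\le12X$. Using \eqref{negl} once more,
\begin{equation}\label{basic}
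 0\le\Psi(h)\le\ip{\zeta-h^\circ}{h^\circ}+CX^2/d^2\le CX^2 .
\end{equation}

Now let $v\in V_a$ be a unit vector, and take $G'$ and $u$ from Proposition \ref{prop:geom}(b) with $\rho=d^4N^{-1/2}$. By \eqref{negl} and \eqref{linear}--\eqref{basic},
\[
 \ip{\zeta-h^\circ}v-CX/d^2\le\Psi(v+u)\le CX^2/\rho .
\]
With $\tilde X=X+\sqrt NX^2/d^2$, we conclude that
\begin{equation}\label{low}
 \|\Pi_a(h^\circ-\zeta)\|\le C\tilde X/d^2 .
\end{equation}
(This is trivial if $a=0$.) Thus the first $a$ coefficients of $h^\circ$ are nearly the empirical ones. For the remaining $b-a$ coefficients put $h^*=(I-\Pi_a)h^\circ$ and $\zeta^*=(I-\Pi_a)\zeta$. By \eqref{basic} and \eqref{low}, $\|h^*\|^2\le\ip{\zeta^*}{h^*}+C\tilde X^2/d^2$, and so
\begin{equation}\label{middle}
 \|h^*\|\le\|\zeta^*\|+C\tilde X/d .
\end{equation}

\emph{Step 3: differentiation.} Write $h=(\Pi_a\zeta+h^*)+\Pi_a(h^\circ-\zeta)+xu_0$. The derivatives of the last two terms have norm at most $C\tilde X$, by Proposition \ref{prop:basis}(c), \eqref{low} and \eqref{negl}. To the first term apply the consequence
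\[
 \Bigl\|\Bigl(\sum_kv_ke_k\Bigr)'\Bigr\|\le\Bigl(\sum_kkv_k^2\Bigr)^{1/2}+\Bigl\|\sum_kv_k\tilde e_k\Bigr\|
\]
of Proposition \ref{prop:basis}(c). The indices $a\le k<b$ contribute at most $2c\sqrt{b-a}\,\|h^*\|$ to the last norm. By \eqref{window} and \eqref{middle}, we obtain $\|h'\|\le T_1+CT_0$, where
\[
 T_1^2=\sum_{k<a}k\,\xi(e_k)^2+b\|\zeta^*\|^2,\qquad
 T_0=\Bigl\|\sum_{k<a}\xi(e_k)\tilde e_k\Bigr\|+d^{1/4}\|\zeta^*\|+\tilde X .
\]
By \eqref{ratio}, the function $v_1=(h^\circ)'+\delta h^\circ$ lies in $V_b$, and $\|v_1\|\le\|h'\|+Cx$. Since $h'=v_1-\delta h^\circ+xu_0'$,
\[
 |\eta(h')|\le C(\|h'\|+x)T_2,\qquad T_2^2=\sum_{k<b}\{\eta(e_k)^2+\eta(\delta e_k)^2\}+\tilde W^2 .
\]
Recall that $x\le12T_0$. On $\Omega$, \eqref{reduction} now gives
\begin{equation}\label{final}
 \Pn D^2+2\eta(D)\le T_1^2+C(T_1+T_0)(T_0+T_2).
\end{equation}

\emph{Step 4: expectations.} Lemma \ref{lem:second}(b) and \eqref{negl} give $n\E T_2^2\le CS_0$.

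For $T_1$, use Lemma \ref{lem:second}(a) with $z_k=\sqrt k\,e_k$ for $k<a$ and $z_k=\sqrt b\,e_k$ for $a\le k<b$. By \eqref{window}, $\|z_k\|^2\le k+C\sqrt{k+1}$. Hence, by \eqref{abel},
\[
 n\E T_1^2\le\sum_J\lambda_J(J^2/2+CJ^{3/2})\le S_1+C\sqrt{S_0S_1}.
\]

For $T_0$, use the same lemma with $z_k=\tilde e_k1\{k<a\}$, with $z_k=d^{1/4}e_k1\{a\le k<b\}$, and with $z_k=e_k1\{k<b\}$. In each case $A\le C$ and $\sum_{k<J^+}\|z_k\|^2\le CJ$. Indeed, in the second case the sum is zero unless $J^+>a$, and then it is at most $Cd\le CJ$ by \eqref{window}. So the first two terms of $T_0$, and also $X$, have second moments at most $CS_0/n$. For $k<b$, Proposition \ref{prop:basis} gives $\|e_k'\|\le\sqrt k+2c$ and $|e_k'|\le C^dM$. By \eqref{fourth} and \eqref{subpoly}, $\|\xi(e_k)\|_4^2\le C(k+1)/N$. It follows that $\|X\|_4\le CdN^{-1/2}$ and $\E(\sqrt NX^2/d^2)^2\le C/N$. Altogether $n\E T_0^2\le CS_0$.

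Take expectations in \eqref{final}, and use the Cauchy--Schwarz inequality and $S_0\le S_1$.
\end{proof}

\begin{remark}
If the means take at most $k$ distinct values, then $d\le2k$. The excess is then at most $\|\Sigma\|_\op(2k^2+Ck^{3/2})/n$, with no condition on the separation or the frequencies of these values.
\end{remark}

\section{Efficiency of the NPMLE in the game against Nature}

We now return to the game of \citet{Ritov23}, and give Nature one more move.

\medskip\noindent
\textbf{The game:} Let $G\in\cP$, and let $\cS$ be a set of correlation matrices containing $I$. Nature chooses $\Sigma\in\cS$ and a law $\mu$ for $\vt_{[n]}$ such that $G_\mu:=\E_\mu\Gn$ equals $G$. The statistician chooses $\Delta:\mathbb R^n\to\mathbb R^n$ and pays $R(\mu,\Sigma,\Delta)=\E\cL(\vt_{[n]},\Delta(Y_{[n]}))$.

\medskip
The original game is the case $\cS=\{I\}$. The value is $R^*(G)$ for every $\cS$. Indeed, applying $\delta_G$ to each coordinate costs exactly $R^*(G)$ against every strategy, and nothing costs less against $\mu=G^n$ and $\Sigma=I$.

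\begin{theorem}\label{th:game}
For every $\mu$ with $G_\mu=G$ and every $\Sigma$, in the notation \eqref{defS},
\[
 R(\mu,\Sigma,\hat\Delta)\le R^*(G)+\frac{S_1+C\sqrt{S_0S_1}}n .
\]
\end{theorem}

\begin{proof}
Let $p$ attain $\gamma_{d/2}(G)$, and put $A=\sqrt{N/d!}\int p^2d\Gn$. Then $\E A\le1$. By Lemma \ref{lem:dim}(b), $d_N(\Gn)\le d+T$, where $T=C+2\log_+A$ and $\E T^2\le C$. The sums in \eqref{defS} computed for $\Gn$ are therefore at most $S_0+\kappa_dT$ and $S_1+\kappa_dT(d+T)$. Since $d\kappa_d\le S_0$, their means are at most $CS_0$ and $S_1+CS_0$. Apply Theorem \ref{th:CD} given $\vt_{[n]}$, and average using the Cauchy--Schwarz inequality. Finally, $R^*(\Gn)$ is at most the conditional risk of $\delta_G$, so $\E R^*(\Gn)\le R^*(G)$.
\end{proof}

A statistician who knows only that $G$ lies in a set $\cB\subset\cP$ cannot in general secure the value. We measure a procedure by its worst excess,
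\[
 \cE(\Delta;\cB,\cS)=\sup\{R(\mu,\Sigma,\Delta)-R^*(G_\mu):\ G_\mu\in\cB,\ \Sigma\in\cS\}\ \ge0 .
\]
Let $\cS_\kappa=\{\Sigma:\|\Sigma\|_\op\le\kappa\}$. The next theorem shows that the leading term for $\hat\Delta$ cannot be improved, even by a procedure designed for a given $\kappa$ and a shrinking neighborhood of a given prior.

\begin{theorem}\label{th:local}
Let $\kappa\in\{1,\dots,n\}$, $N=n/\kappa$, $G\in\cP$ and $d=d_N(G)$. Let
\[
 \cB=\Bigl\{G'\in\cP:\ \int(f_{G'}-f_G)^2/f_G\le d^4/N\Bigr\}.
\]
Then
\[
 \frac{d^2/2-Cd^{3/2}}N\le\inf_\Delta\cE(\Delta;\cB,\cS_\kappa)\le\cE(\hat\Delta;\cB,\cS_\kappa)\le\frac{d^2/2+Cd^{3/2}}N .
\]
\end{theorem}

\begin{proof}
We use the notation of Section \ref{sec:model}, with $L$ and $K$ as fixed in Section \ref{sec:CD}. For $G'\in\cB$, Proposition \ref{prop:geom}(a) and Lemma \ref{lem:dim}(b) give $d_N(G')\le d+C\sqrt d$. The upper bound is then Theorem \ref{th:game} with $\kappa_j\equiv\kappa$.

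For the lower bound we may assume that $d$ exceeds any given constant, since otherwise the left side is negative for large $C$. Then $N$ is large as well, by Lemma \ref{lem:dim}(a).

\emph{A parametric family.} Let $q=a-1$, let $v_1,\dots,v_q$ be an orthonormal basis of $\{v\in V_a:\int vf=0\}$, and let $\rho=d^2N^{-1/2}/2$. Proposition \ref{prop:geom}(b) provides $G_i^\pm\in\cP$ and $u_i^\pm\in\cN$ with $f_{G_i^\pm}/f=1+\rho(\pm v_i+u_i^\pm)$. For $t\in[-\rho/q,\rho/q]^q$ define
\[
 G_t=\sum_{i=1}^q\Bigl\{\Bigl(\frac1{2q}+\frac{t_i}{2\rho}\Bigr)G_i^++\Bigl(\frac1{2q}-\frac{t_i}{2\rho}\Bigr)G_i^-\Bigr\}\in\cP .
\]
Then $h_t:=f_{G_t}/f-1=h_0+\sum_it_i\bar v_i$, where $\bar v_i=v_i+(u_i^+-u_i^-)/2$. By convexity and the first bound in \eqref{negl}, $\|h_t\|\le2\rho$, so $G_t\in\cB$. By \eqref{subpoly}, \eqref{ratio} and \eqref{Ubounds},
\begin{equation}\label{family}
 |\bar v_i|\le C^dM,\qquad|h_t|+|h_t'|\le N^{-2/5}M,\qquad(1+h_t)^{-1}\le CM .
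\end{equation}
Let $I(t)$ be the Fisher information of one observation from $f_{G_t}$. For a unit vector $\alpha\in\mathbb R^q$,
\[
 \alpha^TI(t)\alpha=\int\frac{(\sum_i\alpha_i\bar v_i)^2}{1+h_t}f\le(1+\sqrt q/d^2)^2+C^dN^{-2/5}\le1+C/d .
\]
Let the $t_i$ be independent with density $(q/\rho)\cos^2(\pi qt_i/2\rho)$. The information of this prior is $I_0=(\pi q/\rho)^2I\preceq(4\pi^2N/d^2)I$. The inequality of \citet{VT68} states that an estimator $\hat t$ based on $N'$ i.i.d.\ observations has $\E(\hat t-t)(\hat t-t)^T\succeq(N'\E I(t)+I_0)^{-1}$, where the expectations include $t$. For $N'\le N$ we thus have
\begin{equation}\label{vt}
 \E(\hat t-t)(\hat t-t)^T\succeq(1-C/d)N^{-1}I .
\end{equation}

\emph{Nature's strategy.} Split the indices into $\lceil n/\kappa\rceil$ blocks of size at most $\kappa$. All coordinates in a block share one mean, drawn from $G_t$, and one error. Different blocks are independent. For each $t$, this strategy has $G_\mu=G_t$ and $\Sigma\in\cS_\kappa$.

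Fix a procedure and a coordinate $i$. We may assume that its estimate lies in $[-c,c]$. It has the form $\hat\delta(Y_i)$, where the function $\hat\delta$ depends on the other blocks, that is, on at most $N$ i.i.d.\ observations from $f_{G_t}$. Given $t$, its risk is $R^*(G_t)+\E\int(\hat\delta-\delta_{G_t})^2f_{G_t}$. By \eqref{family}, the set $\{|h_t|>1/d\}$ has $f$-probability at most $Cd^4N^{-8/5}$. Consequently
\begin{equation}\label{approx}
\begin{split}
 \int(\hat\delta-\delta_{G_t})^2f_{G_t}&\ge(1-1/d)\|\hat\delta-\delta_{G_t}\|^2-1/N,\\
 \|\delta_{G_t}-\delta-h_t'\|&=\|h_th_t'/(1+h_t)\|\le N^{-1/2}.
\end{split}
\end{equation}
Let $\hat t$ be the vector of least length for which $\sum_j\hat t_j\bar v_j'$ is the projection of $\hat\delta-\delta-h_0'$ on the span of the $\bar v_j'$. By \eqref{vt},
\[
 \E\|\hat\delta-\delta-h_t'\|^2\ge\E\Bigl\|\sum_j(\hat t_j-t_j)\bar v_j'\Bigr\|^2\ge\frac{1-C/d}N\sum_j\|\bar v_j'\|^2 .
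\]
The $v_j$ span a hyperplane of $V_a$. Proposition \ref{prop:basis}(c) therefore gives
\[
 \sum_j\|v_j'\|^2\ge\sum_{k<a}\|e_k'\|^2-Ca\ge\sum_{k<a}(k-4c\sqrt k)-Ca\ge d^2/2-Cd^{3/2}.
\]
Since $\|\bar v_j'-v_j'\|\le d^{-2}$, the same bound holds for the $\bar v_j'$. By \eqref{approx} and Minkowski's inequality, the excess risk of coordinate $i$, averaged over $t$, is at least $(d^2/2-Cd^{3/2})/N$. Average over $i$, and bound the mean over $t$ by the supremum.
\end{proof}

We turn to the case in which nothing is known about $G$. For $0<r<1$, let $\cS_{\kappa,r}$ consist of the matrices in $\cS_\kappa$ whose off-diagonal entries lie in $[-r,r]$.

\begin{theorem}\label{th:global}
Let $n\ge2$ and $1\le\kappa\le n$. The following statements hold for $\cE(\cS)=\inf_\Delta\cE(\Delta;\cP,\cS)$, and also for $\cE(\cS)=\cE(\hat\Delta;\cP,\cS)$.

(a) If $\kappa$ is an integer and $m=m(n/\kappa)$, then, uniformly in $n$ and $\kappa$,
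\[
 \cE(\cS_\kappa)=\frac\kappa n\Bigl(\frac{m^2}2+O(m^{3/2})\Bigr).
\]

(b) If $\kappa$ is a fixed real number and $m=m(n)$, then, as $n\to\infty$,
\[
 \cE(\cS_\kappa)=\frac{\lfloor\kappa\rfloor}n\Bigl(\frac{m^2}2+O(m^{3/2})\Bigr).
\]

(c) Fix $r$ and let $m=m(n)$. Then $\cE(\cS_{\kappa,r})\asymp(m^2+\kappa)/n$, with constants depending only on $c$ and $r$. If $\kappa=o(m^2)$, then $\cE(\cS_{\kappa,r})=(1+o(1))m^2/(2n)$.
\end{theorem}

\begin{proof}
For (a), use Lemma \ref{lem:dim}(a), Theorem \ref{th:game} with $\kappa_j\equiv\kappa$, and Theorem \ref{th:local} at the arcsine law.

For the other parts, note that $\sum_{i'}\Sigma_{ii'}^2=(\Sigma^2)_{ii}\le\kappa$ when $\Sigma\in\cS_\kappa$. Suppose that each row has at most $l$ entries outside $[-r,r]$. The norm of a symmetric matrix is at most its largest absolute row sum, so we can take $\kappa_j=\min(\kappa,\,l+\kappa r^{j-2})$. As $d\le m+C$ with $m=m(n)$, this gives
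\begin{equation}\label{profile}
 S_0\le Clm+C_r\kappa,\qquad S_1\le l(m^2/2+Cm)+C_r\kappa ,
\end{equation}
where $C_r$ depends only on $r$.

In (b), choose $r<1$ with $\kappa/r^2<\lfloor\kappa\rfloor+1$. Then $l=\lfloor\kappa\rfloor$ works for all of $\cS_\kappa$, and Theorem \ref{th:game} gives the upper bound. The lower bound is (a) for $\lfloor\kappa\rfloor$, because $m(n/\lfloor\kappa\rfloor)=m(n)+O(1)$.

In (c), $l=1$. The upper bounds follow from \eqref{profile} and Theorem \ref{th:game}. Since $I\in\cS_{\kappa,r}$, part (a) gives the lower bound $(m^2/2-Cm^{3/2})/n$. For the term $\kappa/n$, let all means equal $t\in[-c,c]$, so that the value of the game is 0. Let all correlations equal $r_0=\min\{r,(\kappa-1)/(n-1)\}$. This matrix lies in $\cS_{\kappa,r}$. The Fisher information for $t$ is $n/(1+(n-1)r_0)\le n/(r\kappa)$. By the van Trees inequality, every procedure has risk at least $(n/(r\kappa)+\pi^2/c^2)^{-1}\ge r\kappa/(Cn)$ for some $t$. The two lower bounds together prove (c).
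\end{proof}

\begin{example}
Let the errors be a stationary Gaussian sequence with unit variance and absolutely summable correlations, such as a stationary autoregression. Then $\Sigma\in\cS_{\kappa,r}$ for some fixed $\kappa$ and $r<1$. By \eqref{profile}, the excess of $\hat\Delta$ is at most $\{m(n)^2/2+O(m(n)^{3/2})\}/n$, the minimax excess for independent errors. If instead the correlation at lag $k$ is $O(k^{-\alpha})$ with $0<\alpha<1$, then $\kappa=O(n^{1-\alpha})$. The excess is at most of order $n^{-\alpha}$, with no logarithmic factor.
\end{example}

\begin{remark}
By Stirling's formula, $m=m(N)$ satisfies $m\log(4m/(ec^2))=\log N+O(\log m)$. Changing $c$ alters $m^2$ by a relative amount of order $1/\log m$. The relative error $m^{-1/2}$ in Theorem \ref{th:global}(a) is much smaller, so the theorem also determines how the minimax excess depends on $c$.
\end{remark}

\begin{remark}
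\citet{Ritov23} also states a rate $O_p(\log n/n)$ for the EB regret. Such a rate cannot hold in expectation uniformly over $\cP$, by \citet{PW21} or by Theorem \ref{th:global}(a). Our proofs do not use that statement.
\end{remark}

\begin{remark}
Each lower bound above uses a single matrix, and remains valid if the statistician is told what it is. We do not claim that Theorem \ref{th:game} is sharp for every individual $\Sigma$. For some matrices and priors, a procedure that exploits the correlations has risk below $R^*(G)$; see \citet[Example 2.6]{HZ26}. The identification of the constant in Theorem \ref{th:local} requires $d\to\infty$, which holds for a fixed $G$ with infinite support as $N\to\infty$.
\end{remark}

In sum, the NPMLE decision is computed as though the means were i.i.d.\ and the errors independent. Nature may violate both assumptions. Against $\cS_\kappa$ with an integer $\kappa=o(n)$, no procedure has an asymptotically smaller worst-case excess, even by a constant factor.

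\appendix
\section{The mixture model is nearly flat}\label{app}

We prove Proposition \ref{prop:geom}. Here the constants $C$ do not depend on $K$ or $L$. For polynomials, $P\ll Q$ means that each coefficient of $P$ is bounded in absolute value by the corresponding coefficient of $Q$. A monic polynomial of degree $j$ with roots in $[-c,c]$ satisfies $P\ll(\vt+c)^j$.

The first lemma bounds high moments by low ones. Interpolation is used for this purpose, for finite mixtures, by \citet{WY20}.

\begin{lemma}\label{lem:tail}
Let $\omega$ be monic of degree $\ell$ with roots in $[-c,c]$, and let $\nu$ be a signed measure on $[-c,c]$. For $k\ge\ell$, in the notation of \eqref{hermite} and \eqref{B},
\[
 |\nu_k|\le\sum_{i<\ell}B_{ki}|\nu_i|+\frac{B_{k\ell}}{\sqrt{\ell!}}\int|\omega|\,d|\nu| .
\]
\end{lemma}

\begin{proof}
Newton interpolation at the roots of $\omega$ gives $\vt^k=P(\vt)+\omega(\vt)Q(\vt)$ with $\deg P<\ell$. A divided difference of $\vt^k$ of order $j$, with nodes in $[-c,c]$, is at most $\binom kjc^{k-j}$ in absolute value. Hence $|Q|\le\binom k\ell c^{k-\ell}$ on $[-c,c]$, and
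\[
 P\ll\sum_{j<\ell}\binom kjc^{k-j}(\vt+c)^j\ll(\vt+2c)^k .
\]
Integrate with respect to $\nu$ and divide by $\sqrt{k!}$.
\end{proof}

\begin{lemma}\label{lem:positive}
Let $\ell=2j\ge2$ and $d\tilde G=(c^2-\vt^2)\,dG$. Suppose that $\beta=\min\{\gamma_j(G),\gamma_{j-1}(\tilde G)\}>0$. Every polynomial $Q$ of degree at most $\ell$ that is nonnegative on $[-c,c]$ satisfies
\[
 Q\ll\frac{j+1}\beta\Bigl(\int Q\,dG\Bigr)(\vt+c)^\ell .
\]
\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem, $Q=p^2+(c^2-\vt^2)\tilde p^2$ with $\deg p\le j$ and $\deg\tilde p\le j-1$. (See \citet[Theorem 1.21.1]{Szego75}; for odd degree use $2c(c\pm\vt)=(c\pm\vt)^2+c^2-\vt^2$.) Let $P_i$ be the monic orthogonal polynomials of $G$. For $i\le j$ we have $\gamma_j(G)\le c^{2(j-i)}\gamma_i(G)$, and so
\[
 P_i/\sqrt{\gamma_i(G)}\ll c^{j-i}(\vt+c)^i/\sqrt\beta\ll(\vt+c)^j/\sqrt\beta .
\]
Expanding $p$ in these orthonormal polynomials gives $p\ll\{(j+1)\beta^{-1}\int p^2dG\}^{1/2}(\vt+c)^j$. In the same way, $\tilde p\ll\{j\beta^{-1}\int\tilde p^2d\tilde G\}^{1/2}(\vt+c)^{j-1}$. Square both relations and use $c^2-\vt^2\ll(\vt+c)^2$.
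\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:geom}]
Write $d=2s$.

(a) Let $\nu=G'-G$. For $k\le d$, \eqref{hermite} and Proposition \ref{prop:basis}(a) give $|\nu_k|\le e^{C\sqrt d}\|h\|$. Let $\omega=p^2$, where $p$ attains $\gamma_s(G)$ and has its roots in $[-c,c]$. By \eqref{defd}, $\int\omega\,dG\le\sqrt{d!/N}$. Since $\omega\ll(\vt+c)^d$,
\[
 \int\omega\,dG'\le\int\omega\,dG+\sqrt{d!}\sum_{i\le d}B_{di}|\nu_i|\le xe^{C\sqrt d}\sqrt{d!}.
\]
This proves the bound on $\gamma_s(G')$, and a bound of the same form for $\int\omega\,d|\nu|$. Lemma \ref{lem:tail} and \eqref{B} now give
\[
 |\nu_k|\le xe^{C\sqrt d}\,300^{-(k-d)_+}\qquad\text{for all }k .
\]
Thus $h\in xe^{C\sqrt d}\cU$. For $k\ge b$ the right side is at most $xe^{(C-K)\sqrt d}100^{-(k-d)}$. Hence $\sum_{k\ge b}\nu_kg_k\in x\cN$ if $K\ge C+L$.

(b) There is nothing to prove if $a=0$. Otherwise $d>K^2$, and we take $K\ge10$. Let $\ell=d-4$, so that $\ell>a$, and let $\beta$ be as in Lemma \ref{lem:positive} with $j=s-2$. We have $\gamma_{s-1}(G)\le c^2\gamma_{s-2}(G)$. Multiplying a monic polynomial by $\vt^2-c^2$ shows also that $\gamma_{s-1}(G)\le c^2\gamma_{s-3}(\tilde G)$. By the minimality of $d$ in \eqref{defd},
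\begin{equation}\label{beta}
 \beta\ge c^{-2}\gamma_{s-1}(G)>c^{-2}\sqrt{\ell!/N}.
\end{equation}

Write $v=\sum_{k<a}c_kg_k$, and put $c_k=0$ for $k\ge a$. By Proposition \ref{prop:basis}(a), $|c_k|\le e^{C\sqrt d}$. Define a linear functional on polynomials by $\Lambda(\vt^k)=\sqrt{k!}\,c_k$. If $Q\ge0$ on $[-c,c]$ and $\deg Q\le\ell$, then Lemma \ref{lem:positive} and \eqref{B} give
\[
 |\Lambda(Q)|\le\frac{d\sqrt{\ell!}}\beta\Bigl(\sum_{k<a}B_{\ell k}|c_k|\Bigr)\int Q\,dG\le\frac1{\rho_0}\int Q\,dG,
 \qquad \rho_0=\frac{\beta\,e^{(K-C_1)\sqrt d}}{\sqrt{\ell!}},
\]
for some $C_1=C_1(c)$. By \eqref{beta}, $\rho_0\ge d^4N^{-1/2}$ if $K$ is large.

The functional $Q\mapsto\int Q\,dG+\rho_0\Lambda(Q)$ is thus nonnegative on these polynomials. By the Riesz extension and representation theorems, it agrees in degrees up to $\ell$ with integration against a nonnegative measure $G''$ on $[-c,c]$. Let $\nu=G''-G$. Then $\nu_k=\rho_0c_k$ for $k\le\ell$.

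It remains to bound $\nu_k$ for $k>\ell$. By the definition of $\beta$, there is a monic $\omega$ of degree $\ell$, of the form $p^2$ or $(\vt^2-c^2)\tilde p^2$, with roots in $[-c,c]$ and $\int|\omega|\,dG=\beta$. On $[-c,c]$, $|\omega|$ is a nonnegative polynomial of degree $\ell$. Hence $\int|\omega|\,dG''\le2\beta$ and $\int|\omega|\,d|\nu|\le3\beta$. For $i<a$ and $k>\ell$ we have $k-i\ge(k-d)_++K\sqrt d-3$. By Lemma \ref{lem:tail} and \eqref{B},
\[
 \frac{|\nu_k|}{\rho_0}\le\sum_{i<a}B_{ki}|c_i|+3B_{k\ell}\,e^{(C_1-K)\sqrt d}\le e^{(C-K)\sqrt d}\,100^{-(k-d)_+},\qquad k>\ell .
\]
If $K\ge C+L$, it follows that $f_{G''}/f=1+\rho_0(v+u)$ with $u\in\cN$. Take $G'=(1-\rho/\rho_0)G+(\rho/\rho_0)G''$. Its mass is $1+\rho c_0=1+\rho\int vf$.
\end{proof}

\end{document}
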